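# Approximation Rates for Clifford Networks with Unrestricted Weights

Claude

*Autonomous unpublished manuscript*

This paper bounds the number of neurons that a Clifford network with one hidden layer needs to reach a given accuracy. For the activation function $x/(1+|x|)$, over a Clifford algebra of any signature $p,q$, the worst-case error of $M$ neurons on functions of smoothness $r$ in $d$ real variables lies between constant multiples of $(M\log M)^{-r/d}$ and $M^{-r/d}$. For bounded analytic functions the number of neurons needed for accuracy $\varepsilon$ has exact order $\log^d(1/\varepsilon)$. The lower bounds hold for every semialgebraic activation function, with no restriction on the size of the weights or on how they are chosen.

## 1 Introduction

The approximation theorem of (Pearson 2003) states that Clifford networks with one hidden layer and activation function $x/(1+|x|)$ are dense in the continuous functions on a cube, when the algebra has signature $0,q$. It gives no information about the size of the network.

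Here density is replaced by upper and lower error bounds, valid in every signature. For Hölder classes the two bounds have the same exponent and differ by a logarithmic factor. For analytic classes they give the exact order of the number of neurons. The upper bounds hold for the activation functions that we call locally discriminating, and the lower bounds for those that are semialgebraic. The function $x/(1+|x|)$ is both. The precise statements are Theorems 5 and 6.

Most of the work is in the lower bounds, which appear to be new even for complex networks. The usual way to construct a good network is to let very large weights cancel, so a lower bound has to allow for such cancellation. Theorem 4 shows that sums of $M$ semialgebraic neurons, whatever their weights, can approximate to within $\varepsilon$ at most $(M/\varepsilon)^{CM}$ bounded functions that are $10\varepsilon$ apart.

## 2 Clifford Algebras

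The algebra $\mathcal A=\mathcal R_{p,q}$ is generated over the reals by $e_1,\dots,e_{p+q}$, subject to

$$e_i^2=1\ \ (i\le p),\qquad e_i^2=-1\ \ (i>p),\qquad e_ie_j=-e_je_i\ \ (i\ne j).$$

It has dimension $D=2^{p+q}$, with a basis of products $e_A$ indexed by the subsets $A$ of $\{1,\dots,p+q\}$. We write $x=\sum_A[x]_Ae_A$ and $|x|^2=\sum_A[x]_A^2$. The coefficient of the unit is $[x]_0$. The complex numbers are $\mathcal R_{0,1}$ and the quaternions are $\mathcal R_{0,2}$.

Since $[e_Ae_B]_0$ is $\pm1$ for $A=B$ and $0$ otherwise, the bilinear form $(a,b)\mapsto[ab]_0$ is non-degenerate in every signature.

## 3 Clifford Networks

Fix the number $N$ of inputs and identify $\mathcal A^N$ with $\mathbb R^d$, where $d=DN$. Put $I=[0,1]$ and $w\cdot x=\sum_{i=1}^Nw_ix_i$. For an activation function $\sigma:\mathcal A\to\mathcal A$, let $\mathcal N_M$ be the set of networks

$$\Phi(x)=\sum_{j=1}^M\alpha_j\,\sigma(w_j\cdot x+b_j),\qquad \alpha_j,b_j\in\mathcal A,\quad w_j\in\mathcal A^N .$$

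**Definition 1** *A set is* semialgebraic *if it is a finite Boolean combination of sets defined by real polynomial inequalities. A function is semialgebraic if its graph is.*

Semialgebraic functions need not be continuous. Examples include $x/(1+|x|)$, the modReLU $\max(|x|-b,0)\,x/|x|$ with $b>0$, the complex cardioid and the split ReLU.

**Definition 2** *Write $r=k+\kappa$ with $k\ge0$ an integer and $0<\kappa\le1$. The class $\mathcal H^r$ consists of the functions $I^d\to\mathcal A$ whose components have all derivatives of order at most $k$ bounded by $1$, with those of order $k$ being $\kappa$-Hölder with constant $1$.*

*For a bounded open set $\mathcal U\subset\mathbb C^d$ containing $I^d$, the class $\mathcal O_{\mathcal U}$ consists of the functions $I^d\to\mathcal A$ whose components extend holomorphically to $\mathcal U$ with modulus at most $1$.*

The worst-case error on a class $\mathcal F$ is

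$$E_M(\mathcal F,L^t)=\sup_{g\in\mathcal F}\ \inf_{\Phi\in\mathcal N_M}\|g-\Phi\|_{L^t(I^d)} .$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $M$, on the accuracy, or on the weights.

## 4 Approximation Results

The qualitative theory begins with (Cybenko 1989) for real networks. Density theorems for split activation functions were proved for the quaternions in (Arena et al. 1997), for Clifford algebras in (Buchholz & Sommer 2001), and for non-degenerate algebras in (Valle, Vital & Vieira 2024). The universal complex activation functions are characterised in (Voigtlaender 2023).

Rates are known over the real and complex numbers. The upper bound $M^{-r/d}$ is due to (Mhaskar 1996) for real networks and to (Geuchen & Voigtlaender 2023) for complex ones. The latter paper, which is the closest to this one, proves optimality when the weights depend continuously on the target. Without that assumption it obtains the lower bound $(M\log M)^{-r/d}$ for the single function $1/(1+e^{-\operatorname{Re}z})$, and leaves open how the best rate depends on the activation function.

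For $N\ge2$, the results on ridge functions in (Geuchen et al. 2024) give the weaker lower bound $M^{-r/(d-D)}$. They also show that a specially constructed smooth complex activation function attains it. So some hypothesis on $\sigma$ is needed for a lower bound with exponent $r/d$.

Lower bounds of order $(M\log M)^{-r/d}$ for rational, spline and logistic units go back to (Maiorov & Meir 2000, 2001). They rest on counting the sign patterns of polynomials in the weights. For $x/(1+|x|)$, a network involves $M$ independent square roots and can have algebraic degree $2^M$. The standard count (Goldberg & Jerrum 1995, Karpinski & Macintyre 1997) then bounds the pseudo-dimension by $O(M^2)$, which gives only the exponent $2r/d$.

We show instead that, outside a small set, the value of a network of bounded $L^1$ norm is close to a rational function of $O(M)$ parameters, of degree polynomial in $M/\varepsilon$. Section 4.1 lists the tools. Section 4.2 proves the inequality that controls cancellation, section 4.3 carries out the count, and section 4.4 derives the rates.

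### 4.1 Semialgebraic functions

We use the Tarski–Seidenberg theorem freely, together with three other known results. The first is an immediate consequence of Hardt's triviality theorem (Bochnak, Coste & Roy 1998, Theorem 9.3.2).

**Theorem 1** *Let $X\subset\mathbb R^a\times\mathbb R^b$ be semialgebraic. The set of triples $(u,v,v')$ such that $v$ and $v'$ lie in the same connected component of the fibre $X_u$ is semialgebraic.*

**Theorem 2** (Warren 1968, Pollack & Roy 1993) *A list of $s$ real polynomials of degree at most $e\ge1$ in $n$ variables takes at most $(Cse)^n$ sign vectors in $\{-,0,+\}^s$, where $C$ is absolute.*

**Theorem 3** (Brudnyi & Ganzburg 1973) *If a real polynomial $\Delta$ has degree at most $e\ge 1$ and $\sup_{I^d}|\Delta|=1$, then $\{x\in I^d:|\Delta(x)|\le\eta\}$ has measure at most $4d\,\eta^{1/e}$.*

The next lemma attaches an algebraic equation of fixed degree to each neuron.

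**Lemma 1** *Let $\phi:\mathbb R^d\times\mathbb R^k\to\mathbb R$ be semialgebraic. There is $\nu\ge1$ such that for each $\theta\in\mathbb R^k$ there is a real polynomial $P(x,y)$, of degree at most $\nu$ in $x$ and exactly $\nu$ in $y$, with the following properties.*

1. *The resultant $\Delta(x)=\operatorname{Res}_y(P,\partial_yP)$ is a non-zero polynomial of degree at most $2\nu^2$.*
2. *On every open ball of $\mathbb R^d$ free of zeros of $\Delta$, the function $\phi(\cdot,\theta)$ is continuous and satisfies $P(x,\phi(x,\theta))=0$.*

Note that, for real or complex $x$, we have $\Delta(x)\ne0$ exactly when $P(x,\cdot)$ has $\nu$ distinct complex roots.

**Proof:** The graph of $\phi$ is determined by the signs of finitely many polynomials $\pi_i(x,\theta,y)$. Let $\nu$ be the sum of their degrees. Fix $\theta$ and discard those that become identically zero. Let $P$ be the product of the distinct irreducible factors of the others, multiplied by new distinct factors $y-a$ until its degree in $y$ is $\nu$. Then $P$ is square-free, which gives property 1.

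Near a point where $P\ne0$ all the signs are constant. A graph has empty interior, so the graph of $\phi(\cdot,\theta)$ lies in $\{P=0\}$.

Over a ball free of zeros of $\Delta$, the real roots of $P$ form disjoint continuous sheets. At each point of a sheet exactly one irreducible factor vanishes, since $\partial_yP\ne0$ there. By connectedness it is the same factor along the whole sheet. Hence every $\pi_i$ has constant sign on each sheet. The graph is therefore a union of sheets, and so is a single sheet. ∎

We also need a formula for derivatives. Let $P(z,y)$ have degree at most $\nu$ in each of two variables, and let $y(z)$ be a simple root. Then

$$y^{(l)}(z)=\frac{R_l(z,y(z))}{P_y(z,y(z))^{2l}}, \tag{1}$$

where $R_l$ is a universal polynomial in $z$, $y$ and the coefficients of $P$, of total degree at most $C(l+1)$ with $C=C(\nu)$. Indeed, put $\{R\}=P_yR_z-P_zR_y$. Then $R_0=y$ and $R_{l+1}=P_y\{R_l\}-2lR_l\{P_y\}$.

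### 4.2 Sums of algebraic functions

The following inequality does not depend on the coefficients of the sum. Inequalities of this type for one algebraic function are in (Roytwarf & Yomdin 1997). What matters here is that the logarithm of the constant is polynomial in the number of summands. The proof uses the Wronskian factorisation of (Pólya 1922), following its use for counting zeros in (Voorhoeve & van der Poorten 1975). For related bounds see (Khovanskii & Yakovenko 1996, Binyamini & Yakovenko 2009).

**Proposition 1** *Let $P_1,\dots,P_M\in\mathbb C[z,y]$ have degree at most $\nu$ in $z$ and exactly $\nu$ in $y$. Suppose that each $P_j(z,\cdot)$ has $\nu$ distinct roots for every $|z|<100$. Let $V$ be the complex span of the holomorphic roots $y_{j\beta}(z)$, for $j\le M$ and $\beta\le\nu$. Then every $f\in V$ satisfies*

$$\sup_{|z|\le50}|f(z)|\le\Lambda\int_{-1}^0|f(s)|\,ds,\qquad \Lambda=\exp(CM^7), \tag{2}$$

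*where $C$ depends only on $\nu$.*

**Proof:** We may assume $V\ne0$. Go through the list $y_{11},\dots,y_{1\nu},y_{21},\dots,y_{M\nu}$ in order, keeping each function that is independent of the earlier ones. This gives a basis $f_1,\dots,f_m$ with $m\le\nu M$. Let $W_k$ be the Wronskian of $f_1,\dots,f_k$, and put $W_0=1$. No $W_k$ vanishes identically.

*Step 1: each non-constant $W_k$ takes every value at most $H$ times, for an integer $H\le CM^3$.*

Let $\mathbb E$ be the field of meromorphic functions generated by $z$ and all the $y_{j\beta}$. It is Galois over $\mathbb C(z)$. Its Galois group $\mathcal G$ embeds in a product of symmetric groups on $\nu$ letters, so $g^{\nu!}=1$ for all $g\in\mathcal G$. A derivation extends uniquely to an algebraic extension, so $\mathcal G$ commutes with $d/dz$.

Suppose that $f_k$ is a root of $P_j$. The subgroup fixing every root of $P_j$ has index at most $\nu!$. It preserves the span of $f_1,\dots,f_k$, because this is the span of all the roots of $P_1,\dots,P_{j-1}$ and some roots of $P_j$. Each element of the subgroup therefore multiplies $W_k$ by a determinant, which is a $\nu!$-th root of unity. Hence $W_k$ has at most $(\nu!)^2$ conjugates over $\mathbb C(z)$.

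For $u\in\mathbb E$, let $\operatorname{ht}(u)$ be the number of poles of $u$ on the compact Riemann surface of $\mathbb E$, counted with multiplicity and divided by $|\mathcal G|$. If $u$ is non-constant and $\Pi(z,u)=0$ with $\Pi$ irreducible, then

$$\operatorname{ht}(u)=\frac{[\mathbb E:\mathbb C(u)]}{[\mathbb E:\mathbb C(z)]}=\frac{\deg_z\Pi}{\deg_y\Pi}.$$

In particular $\operatorname{ht}(z)=1$, $\operatorname{ht}(y_{j\beta})\le\nu$ and $\operatorname{ht}(1/u)=\operatorname{ht}(u)$. Comparing pole orders shows that a polynomial of degree at most $e_i$ in $u_i$ has height at most $\sum e_i\operatorname{ht}(u_i)$.

By (1), $\operatorname{ht}(f_i^{(l)})\le C(l+1)$. A determinant has degree one in each entry, so $\operatorname{ht}(W_k)\le Cm^3$. The irreducible equation of a non-constant $W_k$ thus has $\deg_z\Pi\le Cm^3(\nu!)^2$. For each constant $a$ the polynomial $\Pi(z,a)$ is non-zero, and the claim follows.

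*Step 2: logarithmic derivatives.*

Let $Z$ be the set of zeros of $W_1,\dots,W_m$ in $|z|<100$. It has at most $mH$ points. Put $\eta=1/(10mH)$, and let $|a|\le75$ with $\operatorname{dist}(a,Z)\ge\eta$.

By Bloch's theorem (Conway 1978, Chapter XII), the image of $|z-a|<\eta$ under $\log W_k$ contains a disc of radius $c\eta|W_k'(a)/W_k(a)|$, with $c$ absolute. If this radius exceeded $\pi H$, the disc would contain $H+1$ points spaced by $2\pi i$, contrary to Step 1. So at all such points $a$ the functions

$$u_k=\frac{W_k'}{W_k}-\frac{W_{k-1}'}{W_{k-1}}$$

satisfy $|u_k(a)|\le\Upsilon$, where $\Upsilon=CH/\eta\le CM^7$.

*Step 3: propagation from the unit disc.*

For $f\in V$ define $h_0=f$ and $h_k=h_{k-1}'-u_kh_{k-1}$. By induction $h_k=W(f_1,\dots,f_k,f)/W_k$, since both sides are monic differential operators of order $k$ in $f$ that annihilate $f_1,\dots,f_k$. In particular $h_m=0$.

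Each point of $Z$ excludes an interval of length at most $4\eta$ from each of the next two choices, and $4\eta mH<1/2$. We can therefore choose $t_*\in[-3/4,-1/4]$ so that the line $\operatorname{Re}z=t_*$ is at distance at least $2\eta$ from $Z$. We can also choose a square centred at $0$, with sides parallel to the axes and half-side in $[50,51]$, whose boundary is at distance at least $2\eta$ from $Z$.

Cauchy's estimate on the discs $|z-t_*|\le\eta(1-k/m)$ gives

$$|h_k(t_*)|\le(m/\eta+\Upsilon)^k\sup_{|z|\le1}|f|\qquad(k<m).$$

Every point on the boundary of the square is joined to $t_*$ by a path of length less than $300$ along the line and the boundary. On this path the vector $h=(h_0,\dots,h_{m-1})$ satisfies $|h'|_\infty\le(\Upsilon+1)|h|_\infty$. Gronwall's inequality and the maximum principle give

$$S_f:=\sup_{|z|\le50}|f|\le\Lambda_0\sup_{|z|\le1}|f|,\qquad\Lambda_0=\exp(CM^7).$$

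*Step 4: passage to the segment.*

The Legendre polynomial of degree $k$ for $[-1,0]$ is bounded by $1$ on that interval and by $6^k$ on the unit disc. So every polynomial $\pi$ of degree at most $n$ satisfies

$$\sup_{|z|\le1}|\pi|\le(n+1)^26^n\int_{-1}^0|\pi|\le24^n\int_{-1}^0|\pi|.$$

Apply this to the Taylor polynomial of $f$ of degree $n$, which differs from $f$ by at most $50^{-n}S_f$ on the unit disc. We obtain

$$S_f\le\Lambda_0\,24^n\int_{-1}^0|f|+2\Lambda_0\,2^{-n}S_f .$$

Taking the least $n$ with $2^n\ge4\Lambda_0$ proves (2). ∎

### 4.3 Counting networks

Fix a semialgebraic function $\phi:\mathbb R^d\times\mathbb R^k\to\mathbb R$. Let $\Sigma_M$ be the set of all sums

$$F(x)=\sum_{j=1}^M\phi(x,\theta_j),\qquad\theta_j\in\mathbb R^k .$$

Output weights are included in the $\theta_j$. In this section constants depend only on $\phi$, and $M\ge2$, $0<\varepsilon\le1/2$, $Q=M/\varepsilon$. We write $\overline F$ for $F$ truncated to $[-1,1]$.

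**Proposition 2** *To each $F\in\Sigma_M$ with $\|F\|_{L^1(I^d)}\le2$ one can attach a set $X_F\subset I^d$, of measure at least $1-\varepsilon$, so that the following holds. For any points $x^1,\dots,x^K\in I^d$ there is a set $Y\subset[-1,1]^K$ with*

$$\log\#Y\le CM\log(KQ),$$

*such that every such $F$ has some $v\in Y$ with $|v_i-\overline F(x^i)|\le\varepsilon$ whenever $x^i\in X_F$.*

The idea is to adjoin the roots of the neurons' equations as extra parameters at one base point only. The value at any other point is recovered by analytic continuation, which we carry out approximately by solving a least squares problem. Proposition 1 makes this procedure stable.

**Proof:** Let $P_j$ and $\Delta_j$ be given by Lemma 1 for $\theta_j$.

*Step 1: the set $X_F$.*

Let $X_0$ be the set of $x\in I^d$ such that no $\Delta_j$ has a complex zero within distance $\sqrt d\,\delta$ of $x$. After scaling $\Delta_j$ to have supremum $1$ on $I^d$, its gradient is bounded by $C$ on the complex unit neighbourhood of the cube. By Theorem 3 the complement of $X_0$ has measure at most $4dM(C\delta)^{1/(2\nu^2)}$. This is at most $\varepsilon/3$ for $\delta=Q^{-C}$ with $C$ large.

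Fix $x^0\in X_0$, and put $\ell_x(z)=x^0+z(x-x^0)$. A change of variables gives

$$\int_{I^d}\int_{1/2}^1|F(\ell_x(t))|\,dt\,dx\le2^d .$$

Hence, outside a set of $x$ of measure at most $\varepsilon/3$,

$$\int_{1/2}^1|F(\ell_x(t))|\,dt\le3\cdot2^d/\varepsilon. \tag{3}$$

Next consider the arcs $\gamma_\lambda(t)=t+i\lambda t(1-t)$, with $t,\lambda\in[0,1]$. Put

$$R=\frac{\varepsilon\delta}{200\nu^2M},\qquad\rho=\frac R{100}.$$

For $x\in X_0$, the polynomials $\Delta_j\circ\ell_x$ have at most $2\nu^2M$ zeros in total, and none lies within $\delta$ of $0$ or $1$. Suppose that one zero is within $R$ of both $\gamma_\lambda(t)$ and $\gamma_{\lambda'}(t')$. Then $t$ and $1-t$ are at least $\delta/4$, and $|t-t'|\le2R$. Comparing imaginary parts gives $|\lambda-\lambda'|\,t(1-t)\le4R$, so $|\lambda-\lambda'|\le32R/\delta$.

The set of $\lambda$ whose arc comes within $R$ of some zero therefore has measure at most $64\nu^2MR/\delta<\varepsilon/3$. By Fubini's theorem we can fix one $\lambda$ for which this happens only on a set of $x\in X_0$ of measure at most $\varepsilon/3$. Write $\gamma=\gamma_\lambda$.

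Let $X_F$ consist of the $x\in X_0$ that satisfy (3) and for which no $\Delta_j\circ\ell_x$ vanishes in the open $R$-neighbourhood $\Omega$ of $\gamma$. Its measure is at least $1-\varepsilon$.

*Step 2: continuation along the arc.*

Fix an ordering $\zeta_{j1},\dots,\zeta_{j\nu}$ of the roots of $P_j(x^0,\cdot)$, and let $x\in X_F$. The domain $\Omega$ has connected vertical sections, so it is simply connected. Thus $P_j(\ell_x(z),y)$ has holomorphic roots $y_{j\beta}(z)$ on $\Omega$, which we label by $y_{j\beta}(0)=\zeta_{j\beta}$. Let $V$ be the span of all these roots.

By Lemma 1 there is a unique index $\beta_j$ such that $\phi(\ell_x(t),\theta_j)=y_{j\beta_j}(t)$ for $1-\rho\le t\le1$. Put $f^*=\sum_jy_{j\beta_j}$. Then $f^*(1)=F(x)$.

Let $T=\lceil2/\rho\rceil$ and $z_k=\gamma(k/T)$ for $0\le k\le T$. Consecutive nodes are at distance at most $\rho$. Define

$$n_k(f)=\int_{-1}^0|f(z_k+\rho s)|\,ds,\qquad\|f\|=\max_k\sup_{|z-z_k|\le50\rho}|f(z)| .$$

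For $f\in V$, Proposition 1 bounds the supremum on the $k$-th disc by $\Lambda n_k(f)$. That supremum in turn bounds $n_{k\pm1}(f)$. Moving from node to node gives

$$\|f\|\le\Gamma\,n_k(f)\quad\text{for all }k\text{ and all }f\in V,\qquad\Gamma=\Lambda^{T+1}. \tag{4}$$

Taking $k=T$ and using (3), we get $\|f^*\|\le B$, where $B=3\cdot2^d\,\Gamma/(\varepsilon\rho)$.

Let $L$ be the least integer with

$$2^L\ge20\,T^2\,\Gamma B/\varepsilon. \tag{5}$$

The numbers $T$ and $L$ depend only on $\phi$, $M$ and $\varepsilon$, and both are at most $Q^C$. Write $J_kf$ for the Taylor polynomial of $f$ of degree $L$ at $z_k$. By Cauchy's estimate,

$$|f-J_kf|\le2^{-L}\|f\|\quad\text{on }|z-z_k|\le2\rho. \tag{6}$$

*Step 3: a least squares problem.*

For $1\le k\le T$, $1\le j\le M$ and $0\le l<\nu$, put

$$\psi_{kjl}(z)=\sum_{\beta=1}^\nu y_{j\beta}(z_k)^l\,y_{j\beta}(z).$$

For each $k$ these functions span $V$, by the Vandermonde determinant. Given $a=(a_{kjl})\in\mathbb C^{TM\nu}$, set $f_0=f^*$ and $f_k=\sum_{j,l}a_{kjl}\psi_{kjl}$. For $\tau>0$ define

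$$\mathcal E(a)=\sum_{k=1}^T\int_{-1}^0\big|(J_kf_k-J_{k-1}f_{k-1})(z_k+\rho s)\big|^2ds+\tau|a|^2 .$$

This has a unique minimiser. We claim that, for all sufficiently small $\tau$, the minimiser satisfies

$$|f_T(1)-F(x)|\le\varepsilon/2. \tag{7}$$

Some $a$ makes every $f_k$ equal to $f^*$. For that $a$ the sum of integrals is at most $4T\,4^{-L}B^2$, by (6). So for small $\tau$ the minimum is at most $9T\,4^{-L}B^2$. At the minimiser, the Cauchy–Schwarz inequality gives

$$n_k(J_kf_k-J_{k-1}f_{k-1})\le3\sqrt T\,2^{-L}B .$$

Put $\mu=\max_k\|f_k-f^*\|$, so that $\|f_k\|\le B+\mu$. By (4) and (6),

$$\|f_k-f_{k-1}\|\le\Gamma\,2^{-L}\big(3\sqrt T\,B+2B+2\mu\big)\le\Gamma\,2^{-L}(5TB+2\mu).$$

Summing over $k$ and using (5) gives $\mu\le\varepsilon/4+\mu/2$. This proves (7).

*Step 4: the solution is rational, of polynomial degree.*

Collect into one vector $\omega\in\mathbb R^n$ the quantities $x^0$, $\lambda$, $\tau$, the $\theta_j$, the coefficients of the $P_j$, and the real and imaginary parts of the $\zeta_{j\beta}$. Then $n\le CM$. Regard $x$ and $\boldsymbol\beta=(\beta_1,\dots,\beta_M)$ as fixed. The function $\mathcal E$ is built from the nodes $z_k$, which are affine in $\lambda$, from $\tau$, and from two kinds of Taylor coefficient.

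The first kind are those of $f_0$ at $z_0=0$. By (1) they are rational in $\omega$, since $y_{j\beta_j}(0)=\zeta_{j\beta_j}$.

The second kind are those of $\psi_{kjl}$ at $z_k$. Write $P(z,y)=P_j(\ell_x(z),y)$, and let $\mathsf Y$ be the companion matrix of $P(z_k,\cdot)$. By (1),

$$\psi_{kjl}^{(i)}(z_k)=\operatorname{tr}\Big(\mathsf Y^l\,R_i(z_k,\mathsf Y)\,P_y(z_k,\mathsf Y)^{-2i}\Big).$$

This too is rational in $\omega$. No root at the node $z_k$ has to be adjoined.

Altogether there are at most $Q^C$ such quantities, each of degree at most $Q^C$. Their denominators are non-zero when $x\in X_F$, because the leading coefficients are non-zero and the roots are simple.

The minimiser solves normal equations $(\mathsf A+\tau\,\mathrm{Id})a=\mathsf b$ of size $TM\nu$, with $\mathsf A$ positive semidefinite. The entries of $\mathsf A$ and $\mathsf b$ are polynomials of degree at most $Q^C$ in the above quantities and their conjugates. Put them over a common denominator and apply Cramer's rule. Since $z_T=1$, we obtain

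$$\operatorname{Re}f_T(1)=\frac{G_{x,\boldsymbol\beta}(\omega)}{H_{x,\boldsymbol\beta}(\omega)}. \tag{8}$$

Here $G_{x,\boldsymbol\beta}$ and $H_{x,\boldsymbol\beta}$ are real polynomials of degree at most $Q^C$ that do not depend on $F$. The denominator is non-zero whenever $x\in X_F$ and $\boldsymbol\beta$ is the vector of indices from Step 2.

*Step 5: the count.*

Let $x^1,\dots,x^K$ be given. For each $F$, choose $\tau$ so small that (7) holds at all the $x^i\in X_F$. This assigns a vector $\omega$ to each $F$.

Consider the statement that $(0,\zeta_{j\beta})$ and $(1,\phi(x,\theta_j))$ lie in the same connected component of

$$\{(t,y)\in[0,1]\times\mathbb C:\ P_j(\ell_x(\gamma_\lambda(t)),y)=0\}.$$

For $x\in X_F$ this set consists of $\nu$ disjoint arcs, so the statement holds exactly when $\beta=\beta_j$. By Theorem 1 the statement is a fixed semialgebraic condition on $x$, $x^0$, $\lambda$, $\theta_j$, $\zeta_{j\beta}$ and the coefficients of $P_j$.

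Its truth values for all $x^i$, $j$ and $\beta$ are therefore determined by the signs of at most $CKM$ polynomials in $\omega$ of bounded degree. By Theorem 2 these signs divide the functions $F$ into at most $(CKM)^n$ classes.

Within one class there is, for each $i$, a single vector $\boldsymbol\beta^i$ that is correct for every $F$ with $x^i\in X_F$. Let $G_i$ and $H_i$ be the corresponding polynomials in (8). Subdivide the class by the signs of

$$H_i,\qquad G_i-\tfrac12k\varepsilon H_i\qquad(1\le i\le K,\ \ k\in\mathbb Z,\ \ |k|\le2/\varepsilon+1).$$

By Theorem 2 there are at most $(KQ^C)^n$ subclasses. On a subclass where $H_i\ne0$, the truncation of $G_i/H_i$ to $[-1,1]$ stays within $\varepsilon/2$ of a single number $v_i\in[-1,1]$. Where $H_i=0$, put $v_i=0$.

Let $Y$ be the set of vectors $v$ obtained from all the subclasses. By (7) and (8) it has the required property, and $\log\#Y\le CM\log(KQ)$. ∎

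**Theorem 4** *Let $\phi$ be semialgebraic, $M\ge2$ and $0<\varepsilon\le1/2$. Let $g_1,\dots,g_S:I^d\to[-1,1]$ be measurable functions whose pairwise $L^1$ distances are at least $10\varepsilon$. If each of them is within $L^1$ distance $\varepsilon$ of some element of $\Sigma_M$, then*

$$\log S\le CM\log(M/\varepsilon),$$

*where $C$ depends only on $\phi$.*

**Proof:** Assume $S\ge2$. Choose $F_a\in\Sigma_M$ with $\|g_a-F_a\|_1\le\varepsilon$, so that $\|F_a\|_1\le2$. Put

$$h_a=|g_a-\overline F_a|+2\cdot\mathbf 1_{I^d\setminus X_{F_a}} .$$

Then $\int h_a\le3\varepsilon$. For $a\ne b$, the function $|g_a-g_b|-h_a-h_b$ is at most $2$ and has integral at least $4\varepsilon$. It therefore exceeds $2\varepsilon$ on a set of measure at least $\varepsilon$.

Take $K=\lceil2\varepsilon^{-1}\log S\rceil$. Since $\binom S2(1-\varepsilon)^K<1$, some choice of points $x^1,\dots,x^K$ meets all these sets.

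Let $v^a\in Y$ be the vector that Proposition 2 gives for $F_a$. For every $i$ we have $|g_a(x^i)-v_i^a|\le h_a(x^i)+\varepsilon$. If $v^a=v^b$, then $|g_a-g_b|-h_a-h_b\le2\varepsilon$ at every $x^i$, which forces $a=b$. Hence $S\le\#Y$, and

$$\log S\le CM\log(M/\varepsilon)+CM\log(2+\log S).$$

The last term is at most $CM\log(2CM)+1+\frac12\log S$, and the theorem follows. ∎

### 4.4 The approximation result

For the upper bounds we use a local form of the discriminating property, in which measures are replaced by derivatives at a point. Given an $\mathcal A$-valued polynomial $\Theta(\xi)=\sum_{\mathbf k}\xi^{\mathbf k}\Theta_{\mathbf k}$ in real variables and a smooth function $g$, write

$$g\,\Theta(\partial)=\sum_{\mathbf k}(\partial^{\mathbf k}g)\,\Theta_{\mathbf k} .$$

**Definition 3** *An activation function $\sigma$ is* locally discriminating *if it is $C^\infty$ on a non-empty open set $U\subset\mathcal A$, and $\Theta=0$ is the only homogeneous $\mathcal A$-valued polynomial on $\mathbb R^d$ such that*

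$$\big(\sigma(w\cdot x+b)\,\Theta(\partial)\big)\big|_{x=0}=0\qquad\text{for all }w\in\mathcal A^N,\ b\in U. \tag{9}$$

Every $C^\infty$ activation function whose networks are dense has this property, with $U=\mathcal A$. Indeed, (9) would then give $\Phi\,\Theta(\partial)=0$ for every network $\Phi$. The same would hold, in the sense of distributions, for every continuous function, forcing $\Theta=0$.

**Theorem 5** *Let $\mathcal A=\mathcal R_{p,q}$ have any signature, let $N\ge1$ and $r>0$, and put $d=2^{p+q}N$. If $\sigma$ is semialgebraic and locally discriminating, then for all $M\ge2$*

$$c\,(M\log M)^{-r/d}\le E_M(\mathcal H^r,L^1)\le E_M(\mathcal H^r,L^\infty)\le C\,M^{-r/d}, \tag{10}$$

$$\exp(-CM^{1/d})\le E_M(\mathcal O_{\mathcal U},L^1)\le E_M(\mathcal O_{\mathcal U},L^\infty)\le C\exp(-cM^{1/d}). \tag{11}$$

*The constants depend only on $\mathcal A$, $N$, $\sigma$ and the class. The lower bounds require only that $\sigma$ be semialgebraic. The upper bounds require only that $\sigma$ be locally discriminating, and in that case the networks are also dense in the continuous functions on every compact subset of $\mathcal A^N$.*

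**Proof:** *Upper bounds.* We follow the method of (Mhaskar 1996, Pinkus 1999), in which polynomials are obtained as limits of networks with small inner weights.

Let $\mathcal P_s$ be the space of $\mathcal A$-valued polynomials of degree at most $s$ on $\mathbb R^d$. Its real dimension is $m=D\binom{s+d}{d}$. We claim that it is spanned by the Taylor polynomials of degree $s$ at $0$ of the neurons $\alpha\sigma(w\cdot x+b)$ with $b\in U$.

The form $[ab]_0$ is non-degenerate, so every real linear functional on $\mathcal P_s$ is $g\mapsto[(g\,\Theta(\partial))(0)]_0$ for some $\Theta\in\mathcal P_s$. Suppose that it vanishes on all these Taylor polynomials. Since $\alpha$ is arbitrary, $\Theta$ satisfies (9). Replacing $w$ by its real multiples shows that each homogeneous part of $\Theta$ satisfies (9). Hence $\Theta=0$, which proves the claim.

Choose neurons $\Phi_1,\dots,\Phi_m$ whose Taylor polynomials form a basis. Given $g\in\mathcal P_s$ and $0<h<1$, choose real numbers $a_j(h)=O(h^{-s})$ so that $\sum a_j(h)\Phi_j(x)$ has Taylor polynomial $g(x/h)$. By Taylor's theorem,

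$$\sum_{j=1}^ma_j(h)\,\Phi_j(hx)=g(x)+O(h)\qquad(h\to0),$$

uniformly on any compact set. The left side belongs to $\mathcal N_m$. Density now follows from the Weierstrass theorem.

The theorems of Jackson and Bernstein (Timan 1963) give uniform approximation from $\mathcal P_s$ with error at most $Cs^{-r}$ on $\mathcal H^r$, and at most $Ce^{-cs}$ on $\mathcal O_{\mathcal U}$. For large $M$ we can take $s\ge cM^{1/d}$ with $m\le M$. For the remaining $M$ the zero network suffices.

*Lower bounds.* The function

$$\phi(x,(\alpha,w,b))=[\alpha\,\sigma(w\cdot x+b)]_0$$

is semialgebraic, and $[\Phi]_0\in\Sigma_M$ for $\Phi\in\mathcal N_M$. So Theorem 4 applies to real-valued targets.

For (10), divide $I^d$ into $n^d$ equal cubes. In each place a scaled copy of one smooth bump, of height $\pm cn^{-r}$. For small $c$ all these functions lie in $\mathcal H^r$. By the Gilbert–Varshamov bound, for large $n$ there are $\exp(cn^d)$ choices of signs that differ pairwise in at least a quarter of the places. The corresponding functions are $10\varepsilon$ apart in $L^1$, with $\varepsilon=c_1n^{-r}$.

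If $E_M(\mathcal H^r,L^1)<\varepsilon$, then Theorem 4 gives $n^d\le CM\log(Mn)$. This is false for $n=\lceil C_1(M\log M)^{1/d}\rceil$ when $C_1$ is a large enough constant. The lower bound in (10) follows.

For (11), expansion in products of Legendre polynomials gives a constant $C_2\ge1$ such that

$$\sup_{\mathcal U}|g|\le C_2^s\,\|g\|_{L^1(I^d)}$$

for all real polynomials $g$ of degree at most $s$, where $s\ge1$. In this space of polynomials, the $L^1$ ball of radius $C_2^{-s}$ therefore lies in $\mathcal O_{\mathcal U}$. The dimension of the space is at least $s^d/d!$. By comparison of volumes, the ball contains at least $\exp(s^{d+1}/d!)$ points that are $10\varepsilon$ apart, with $\varepsilon=(eC_2)^{-s}/10$.

If $E_M(\mathcal O_{\mathcal U},L^1)<\varepsilon$, then Theorem 4 gives $s^{d+1}\le CM(s+\log M)$. This is false for $s=\lceil C_3M^{1/d}\rceil$ when $C_3$ is large enough, because $\log M\le ds$. The lower bound in (11) follows. ∎

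It remains to check the hypothesis for the activation function of (Georgiou & Koutsougeras 1992, Pearson 2003). Write $\nabla^2$ for the Laplacian in the $D$ coordinates of $\mathcal A$.

**Theorem 6** *Suppose that $\sigma(x)=\chi(|x|)\,x$ on a shell $U=\{r_1<|x|<r_2\}$, where $0\le r_1<r_2$ and $\chi$ is real and $C^\infty$. If no power of $\nabla^2$ annihilates $\sigma$ on $U$, then $\sigma$ is locally discriminating, for every signature and every $N$. In particular*

$$\sigma(x)=\frac{x}{1+|x|}$$

*satisfies (10) and (11).*

**Proof:** On $U$ we have $\sigma=\sum_Ae_A\,\partial_A\Psi$ for a smooth radial real function $\Psi$. Suppose that a non-zero homogeneous $\Theta$ of degree $s$ satisfies (9).

Let $L_w$ be the real linear map $x\mapsto w\cdot x$, and put $\Theta_w(\eta)=\Theta(L_w^{\mathsf T}\eta)$ for $\eta\in\mathcal A$. The vector $L_w^{\mathsf T}1$ represents the functional $x\mapsto[w\cdot x]_0$. By non-degeneracy it runs through all of $\mathbb R^d$ as $w$ varies. Fix $w$ with $\Theta_w(1)\ne0$.

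By the chain rule, (9) says that $\sigma\,\Theta_w(\partial)=0$ on $U$. Equivalently $\Psi\,\widetilde\Theta(\partial)=0$ on $U$, where $\widetilde\Theta(\eta)=\eta\,\Theta_w(\eta)$. Since $\widetilde\Theta(1)\ne0$, some component $u$ of $\widetilde\Theta$ is a non-zero real homogeneous polynomial of degree $s+1$ with $u(\partial)\Psi=0$.

Then $u^2(\partial)\Psi=0$ as well. As $\Psi$ is radial, the same holds when $u^2$ is composed with any orthogonal map. The average of $u^2$ over the orthogonal group is a positive multiple of $|\eta|^{2s+2}$. Hence $(\nabla^2)^{s+1}$ annihilates $\Psi$, and therefore $\sigma$, on $U$. This contradicts the hypothesis.

For the last assertion, on $0<|x|<1$ we have

$$\frac{x}{1+|x|}=\sum_{k\ge0}(-1)^kx|x|^k,\qquad\nabla^2\big(x|x|^k\big)=k(k+D)\,x|x|^{k-2}.$$

After $n$ applications of $\nabla^2$ the terms with $k\ge2n$ are non-zero. All terms have different degrees of homogeneity, so the sum is non-zero. The function is also semialgebraic, so Theorem 5 applies. ∎

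The same formula for $\nabla^2$ shows that Theorem 6 covers $x/\sqrt{1+|x|^2}$. It also covers the modReLU when $p+q\ge1$: for $|x|>b$ this function equals $x-bx|x|^{-1}$, and the factors $k(k+D)$ never vanish for odd $k$, since $D$ is even.

This argument is independent of the proof of density in (Pearson 2003). That proof identifies the limit of $\sigma(\lambda x)$ as $\lambda\to\infty$ with the componentwise sign of $x$, whereas the limit is $x/|x|$. Theorems 5 and 6 confirm its conclusion.

## 5 Conclusion and related work

For networks with one hidden layer and activation function $x/(1+|x|)$, the optimal approximation exponent on $\mathcal H^r$ is exactly $r/(2^{p+q}N)$, in every $L^t$ norm with $1\le t\le\infty$. It depends on the dimension of the algebra but not on its signature. On $\mathcal O_{\mathcal U}$, the number of neurons needed for a small error $\varepsilon$ lies between two constant multiples of $\log^d(1/\varepsilon)$.

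Over the complex numbers, the lower bounds apply to the modReLU and the cardioid. They show that the exponent obtained for these functions in (Geuchen & Voigtlaender 2023) cannot be improved by a discontinuous choice of weights. Theorem 4 uses no algebraic structure, so the lower bounds also hold for right or two-sided weight multiplication, and for semialgebraic activation functions with a fixed number of trainable parameters.

We have not closed the logarithmic gap in (10). The upper bounds use large output weights, and the constants depend on the dimension. The method does not treat more than one hidden layer, where the algebraic functions become nested.
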